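# A short proof of the log-free minimax rate for balancing main and pair effects under uniform covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent paper determines the minimax excess variance of the Horvitz–Thompson estimator in the following model. Covariates are independent and uniform on $[0,1]^d$, and the prognostic function is a centered sum of main and pair effects whose pooled Sobolev norm of order $s$ is at most one. For all $n,d\ge2$ and $0<s\le1$, the scaled excess is within absolute constants of $\min\{1,(\binom d2/n)^s\}$, and one design attains this order for every $s$. This paper gives a short, self-contained proof. The converse is a first-moment calculation that ends with one application of Gaussian concentration. The upper bound uses a single supermartingale and a split into low and high frequencies. The prior and the lower constant are unchanged. The upper constant falls from 3072 to 52 for a simplified design, and to 208 for the original design.

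## 1 Introduction

This paper reproves the main theorem of the source paper [S]. With $n$ units, independent uniform covariates, and $B=\binom d2$ coordinate pairs, that theorem gives the order

$$\min\{1,(B/n)^s\},\qquad n,d\ge2,\quad 0<s\le1,$$

for the minimax scaled excess variance over a centered, pooled Sobolev class of main and pair effects. The original proof has three substantial parts, and each is replaced here by a simpler argument.

The converse requires that no signing of $n$ independent feature vectors be short, on average, when their dimension is a large multiple of $n$. The source proves this by random partitioning, symmetrization, two uses of the contraction principle, and a net argument. Here a Gaussian kernel is summed over all $2^n$ signings. The expected sum is exactly the $n$th moment of one Lipschitz function of a Gaussian vector, and Gaussian concentration bounds that moment.

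Attainment requires a rounding procedure that balances low frequencies better than high ones. The source uses a random common shift, ordered rows, halving phases, Gram–Schmidt bases, a terminal rounding rule, and a separate branch for $n\le B$. Here, after a random reflection of the covariates, one step rule is repeated until every unit is assigned. One supermartingale bounds the imbalance of each frequency.

The frequency bounds must then be compared with the nonperiodic Sobolev norm. The source proves an exact reflection inequality by endpoint approximation and $K$-functional interpolation. Here the Fourier transform of an extension is cut at a single radius, at the cost of a factor of two.

Apart from elementary probability and Fourier analysis, the only result used without proof is Gaussian concentration. Sections 2–6 give related work, the setup, the results, the design, and a comparison of the two proofs. The appendices prove the variance identity, the upper bound, the converse, and the main results, in that order.

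## 2 Related work

The closest work is [S], which contains the only earlier proof of the theorem that I know. Several of its ideas are kept:

- the pair-cosine prior and its cutoff extension;
- random reflection onto a torus, and diagonalization of the loss by translations;
- releasing constraints from high to low frequency;
- weighting boundary moves so that their covariance is a multiple of a projection, and charging imbalance to the growth of the squared norm.

The statistical problem and the excess-variance identity are due to Cytrynbaum [2026, Proposition 2.3], with a precursor in Kallus [2018]. Cytrynbaum reaches the pairwise rate up to logarithms using the Gram–Schmidt Walk design of Harshaw et al. [2024].

Walks that freeze coordinates and drop constraints go back to Beck and Fiala [1981] and to the cube method of Deville and Tillé [2004]. Isotropic steps in the constraint subspace are used by Lovett and Meka [2015]. Bansal [2019] keeps a fixed fraction of the dimensions free and adds the remaining coordinate variance to a linear statistic. The potential in Lemma 2 is a truncated quadratic version of that device. Periodization by reflection is the tent transformation of numerical integration [Hickernell, 2002], and frequency splitting is standard in interpolation theory [Bergh and Löfström, 1976].

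Writing a sum over signings as an integral of a product of cosines is classical [Borgs et al., 2001; Hoberg and Rothvoss, 2019; Franks and Saks, 2020]. The Gaussian form is the Hubbard–Stratonovich identity. Gu [2026, equation (2.6)] uses it to bound the same kernel sum from below in fixed dimension. First-moment lower bounds for random discrepancy are also standard [Turner et al., 2020]. The step I have not seen elsewhere is that isotropy makes the averaged cosine Lipschitz, so that Gaussian concentration bounds the first moment although the features need not be sub-Gaussian.

## 3 Setup and assumptions

Throughout, $n,d\ge2$ and $0<s\le1$. The Euclidean norm is $|\cdot|$ and the $L^2$ norm is $\|\cdot\|$. Put

$$B=\binom d2,\qquad a_s=\min\{1,(B/n)^s\},\qquad C_0^2=48+32\pi^2,\qquad c_s=\frac{2}{C_0^2\,16384^s}.$$

Thus $0<c_1\le c_s<1$.

### 3.1 Sampling and regularity

**Assumption 1** (Uniform sample). The covariates $X=(X_1,\dots,X_n)$ are independent and uniform on $[0,1]^d$.

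For a function $g$ on $[0,1]^p$, let

$$N_{p,s}(g)^2=\inf_G\int_{\mathbb R^p}\Big(1+\frac{|\omega|^2}{p}\Big)^s|\widehat G(\omega)|^2\,d\omega,\qquad \widehat G(\omega)=(2\pi)^{-p/2}\int_{\mathbb R^p}e^{-\mathrm i\omega\cdot x}G(x)\,dx.$$

The infimum is over all $G\in L^1(\mathbb R^p)\cap L^2(\mathbb R^p)$ equal to $g$ almost everywhere on the cube.

**Definition 1** (Pooled Sobolev class). The class $\mathcal H_{d,s}$ consists of the real Borel functions on $[0,1]^d$ of the form

$$m(x)=\sum_S g_S(x_S)\quad\text{a.e.},\qquad\text{with}\quad\sum_S N_{|S|,s}(g_S)^2\le1.$$

Here $S$ runs over the one- and two-element subsets of $\{1,\dots,d\}$, and each $g_S\in L^2$ integrates to zero in each of its variables.

The centering makes the $g_S$ the canonical effects of $m$, and they are mutually orthogonal. By Plancherel's identity, $\|m\|^2=\sum_S\|g_S\|^2\le1$.

### 3.2 Assignment and signing loss

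**Definition 2** (Designs and minimax risk). A design is a Borel probability kernel $\sigma$ that draws $Z\in\{-1,1\}^n$ given $X$, with $E[Z_i\mid X]=0$ almost surely for each $i$. Given $X$, the signs are independent of all potential outcomes. The signing loss and the minimax risk are

$$\mathcal L(\sigma,m)=\frac4n\,E\Big(\sum_{i=1}^nZ_i\,m(X_i)\Big)^2,\qquad R_s(n,d)=\inf_\sigma\sup_{m\in\mathcal H_{d,s}}\mathcal L(\sigma,m).$$

### 3.3 Spectral features

Identify $\mathbb T^p=(\mathbb R/2\mathbb Z)^p$ with $[-1,1)^p$, and give it the uniform probability measure. A function $g$ on $[0,1]^p$ has an even extension and Fourier coefficients

$$\tilde g(w)=g(|w_1|,\dots,|w_p|),\qquad\theta_k(g)=\int_{\mathbb T^p}\tilde g(w)\,e^{-\mathrm i\pi k\cdot w}\,dw,\qquad k\in\mathbb Z^p.$$

Let $W_{ij}=\pm X_{ij}$, with independent fair signs. Then $W_1,\dots,W_n$ are independent and uniform on $\mathbb T^d$, and $\tilde m(W_i)=m(X_i)$. Define

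$$\psi_k=(e^{\mathrm i\pi k\cdot W_i})_{i\le n}\in\mathbb C^n,\qquad\mathcal K=\{k\in\mathbb Z^d:\ k\text{ has one or two nonzero entries}\}.$$

For $t\ge0$ and $q=\lfloor\sqrt t\rfloor$, the inequality $d\le2B$ gives

$$\#\{k\in\mathcal K:|k|^2\le t\}\le2dq+4Bq^2\le8Bt.\tag{1}$$

### 3.4 Outcome laws

Let $P$ be a law of $(U,O(0),O(1))$, with covariate $U\in[0,1]^d$ and square-integrable potential outcomes. Take $n$ independent copies and assign them by $\sigma$. Put

$$m_P(U)=E\Big[\frac{O(1)+O(0)}2\,\Big|\,U\Big],\qquad\widehat T=\frac2n\sum_iZ_i\,O_i\Big(\frac{Z_i+1}2\Big).$$

The benchmark and the scaled excess variance are

$$V^*(P)=\operatorname{Var}E[O(1)-O(0)\mid U]+2E\operatorname{Var}(O(1)\mid U)+2E\operatorname{Var}(O(0)\mid U),$$

$$\mathcal V_n(\sigma,P)=n\operatorname{Var}\widehat T-V^*(P).$$

Three classes of laws appear in the results.

- $\mathcal Q_{d,s}$ contains the laws with uniform $U$ and $m_P\in\mathcal H_{d,s}$.
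- $\mathcal G_{d,s}$ contains the Gaussian completions $O(a)=m(U)+(a-\frac12)\tau(U)+\epsilon_a$ of functions $m\in\mathcal H_{d,s}$. Here $U$ is uniform, $\tau(u)=0.2+0.1\sqrt2\sin(2\pi u_1)$, and $\epsilon_0,\epsilon_1$ are standard Gaussians independent of each other and of $U$.
- For fixed $0<\lambda\le1\le\Lambda<\infty$, $\mathcal A_{d,s}$ contains the laws whose covariate density lies in $[\lambda,\Lambda]$, with $Em_P(U)^2\le1$ and with $m_P$ equal to an intercept plus a member of $\mathcal H_{d,s}$.

## 4 Main results

The three theorems below together imply Theorems 1–3 of [S]. Section 5 defines the simplified design $\sigma^\circ$ and describes the source's design $\sigma^\star$.

### 4.1 Capacity and dimension frontier

**Theorem 1** (Log-free capacity). Let $n,d\ge2$ and let Assumption 1 hold. The design $\sigma^\circ$ does not depend on $s$, always finishes within $n$ moves, and gives independent fair signs when $n\le B$. For every $0<s\le1$,

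$$c_1a_s\le c_sa_s\le R_s(n,d)\le\sup_{m\in\mathcal H_{d,s}}\mathcal L(\sigma^\circ,m)\le52\,a_s.$$

The same statements hold for $\sigma^\star$, with 208 in place of 52. For fixed $s$ and any integer sequence $d_n\ge2$,

$$R_s(n,d_n)\to0\iff\binom{d_n}2\Big/n\to0\iff d_n=o(\sqrt n).$$

### 4.2 The independent-prior converse

**Definition 3** (Pair-cosine prior of [S]). Let $L=\lceil64\sqrt{n/B}\rceil$ and $M=BL^2$, so that $M\ge4096n$. Let $\Phi(x)\in\mathbb R^M$ have the coordinates

$$2\cos(\pi ax_j)\cos(\pi bx_\ell),\qquad j<\ell,\quad1\le a,b\le L.$$

Draw $\xi$ uniformly from $\{-1,1\}^M$, independently of $(X,Z)$, and set

$$m_\xi(x)=\frac{\xi\cdot\Phi(x)}{C_0L^s\sqrt M}.$$

**Theorem 2** (Lower bound for every design). Let $n,d\ge2$ and $0<s\le1$, and let Assumption 1 hold. Every $m_\xi$ lies in $\mathcal H_{d,s}$, and every design $\sigma$ satisfies $E_\xi\,\mathcal L(\sigma,m_\xi)\ge c_sa_s$.

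### 4.3 Causal transfer and precision

**Theorem 3** (Excess variance). Let $n,d\ge2$ and $0<s\le1$.

1. For every design $\sigma$ and every $P\in\mathcal Q_{d,s}$, we have $0\le\mathcal V_n(\sigma,P)=\mathcal L(\sigma,m_P)<\infty$. Also $\mathcal G_{d,s}\subsetneq\mathcal Q_{d,s}$, and $V^*=4.01$ on $\mathcal G_{d,s}$.
2. Over either of these two classes, each design has worst-case excess $\sup_{m\in\mathcal H_{d,s}}\mathcal L(\sigma,m)$, and the minimax excess is $R_s(n,d)$.
3. The minimax excess over $\mathcal A_{d,s}$ is at least $R_s(n,d)$. For fixed $s,\lambda,\Lambda$, it tends to zero only if $d_n=o(\sqrt n)$.
4. If $\varepsilon>0$ and $n\ge B\max\{1,(52/(4.01\varepsilon))^{1/s}\}$, then $\sigma^\circ$ has worst-case loss at most $4.01\varepsilon$. The same holds for $\sigma^\star$ with 208 in place of 52. Conversely, if $R_s(n,d)\le4.01\varepsilon<c_s$, then $n\ge B\,(c_s/(4.01\varepsilon))^{1/s}$.

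## 5 A smoothness-independent assignment procedure

Call coordinate $i$ of $u\in[-1,1]^n$ *active* if $|u_i|<1$.

**Algorithm 1** (Projection walk $\sigma^\circ$). Draw the reflected sample $W$ and set $u=0$. Repeat the following while the number $r$ of active coordinates is positive.

1. Let $\Pi$ be the orthogonal projection onto the vectors $v\in\mathbb R^n$ that are supported on the active coordinates and satisfy
$$\psi_k^{\mathsf T}v=0\quad\text{for all }k\in\mathcal K\text{ with }16B|k|^2\le r.$$
2. For each nonzero column $p_j$ of $\Pi$, let $\delta_j^\pm=\max\{t\ge0:u\pm tp_j\in[-1,1]^n\}$.
3. Add to $u$ a random increment $\Delta$, equal to $\pm\delta_j^\pm p_j$ with probability
$$\frac{\kappa}{\delta_j^\pm(\delta_j^++\delta_j^-)},$$
where $\kappa>0$ makes these probabilities sum to one.

Output $Z=u$.

By (1), step 1 involves at most $r/2$ frequencies. They come in pairs $\pm k$ with $\psi_{-k}=\overline{\psi_k}$, so they impose at most $r/2$ real equations. The lengths $\delta_j^\pm$ are positive because $p_j$ is supported on active coordinates. Since $\sum_jp_jp_j^{\mathsf T}=\Pi$, each move satisfies, conditionally on the past,

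$$E\Delta=0,\qquad E\Delta\Delta^{\mathsf T}=\kappa\Pi,\qquad\operatorname{tr}\Pi\ge r/2.\tag{2}$$

Each move freezes at least one coordinate, so the walk ends within $n$ moves. Given $W$ it is a martingale, so the assignment is fair. If $C$ is the real constraint matrix, then $\Pi=\lim_{t\to\infty}(I+tC^{\mathsf T}C)^{-1}$. Hence all moves and their probabilities are Borel, and $\sigma^\circ$ is a design. When $n<16B$ no frequency is ever constrained, and the walk assigns independent fair signs.

**The source's design $\sigma^\star$.** This design uses independent fair signs when $n\le B$. When $B<n$, it differs from Algorithm 1 in four ways.

- It adds one independent uniform shift to all the $W_i$.
- It orders the pairs $\pm k$ by $|k|^2/|\operatorname{supp}k|$, with one cosine row and one sine row for each pair. A phase that starts with $r_0\ge4$ active coordinates constrains the first $\lfloor r_0/4\rfloor$ rows, and lasts while $r>r_0/2$.
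- It uses a Gram–Schmidt orthonormal basis of the range of $\Pi$ in place of the columns $p_j$.
- When a phase would start with $r_0\le3$, it rounds the remaining coordinates one at a time, preserving their means.

It too is a Borel martingale walk in which each move freezes a coordinate.

## 6 Discussion

### 6.1 Comparison of the proofs

The source writes out its arguments in great detail, so the useful comparison is by ingredients rather than by length.

| Step | Proof in [S] | Proof here |
|---|---|---|
| Signing lower bound | Separate small-sample case, random partition, symmetrization, two contractions, a net | One identity and Gaussian concentration (Lemma 6) |
| Design | Shift, ordered rows, phases, orthonormal bases, terminal rule, two branches | One step rule (Algorithm 1) |
| Frequency imbalance | Predictable indicators, a stopping time, telescoping energies | One supermartingale (Lemma 2) |
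| Sobolev budget | Two endpoint approximation arguments and exact $K$-functional interpolation | One frequency cut (Lemma 3) |
| Variance identity for general outcomes | Cited | Proved (Lemma 1) |

### 6.2 Limitations

Two auxiliary results of [S] are bypassed and not reproved. Its reflection inequality has constant one, whereas Lemma 3 treats a truncated weight and loses a factor of two. Its signing lemma needs isotropy alone, whereas Lemma 6 is informative only if the feature norm is rarely small. The main theorems need neither refinement.

As in [S], attainment is proved only for uniform covariates and exact real arithmetic. The proof here has not been machine-checked.

# Appendices

## A The causal variance identity

**Lemma 1** (Excess variance; Cytrynbaum, 2026). If $U$ is uniform under $P$, then every design satisfies $\mathcal V_n(\sigma,P)=\mathcal L(\sigma,m_P)$.

*Proof.* Put $D=O(1)-O(0)$ and $Q=(O(1)+O(0))/2$. Checking the two values of $Z_i$ gives

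$$\widehat T=\frac1n\sum_iD_i+\frac2n\sum_iZ_iQ_i.$$

The second sum has mean zero given all covariates and potential outcomes, so it is uncorrelated with the first. Given the covariates and $Z$, the residuals $Q_i-m_P(U_i)$ are independent and centered. Therefore

$$n\operatorname{Var}\widehat T=\operatorname{Var}D+4E\operatorname{Var}(Q\mid U)+\mathcal L(\sigma,m_P).$$

The first two terms sum to $V^*(P)$. This follows from the law of total variance and the identity

$$\operatorname{Var}(D\mid U)+4\operatorname{Var}(Q\mid U)=2\operatorname{Var}(O(1)\mid U)+2\operatorname{Var}(O(0)\mid U).\qquad\square$$

## B Assignment bounds and the spectral budget

### B.1 The imbalance of one frequency

**Lemma 2** (Walk bound). Let $\psi\in\mathbb C^n$ and $\rho>0$. Consider a martingale in $[-1,1]^n$ that starts at $0$ and reaches $Z\in\{-1,1\}^n$ within $n$ moves. Suppose each increment $\Delta$ satisfies, conditionally on the past:

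- (i) $E|\psi^{\mathsf T}\Delta|^2\le2E|\Delta|^2$;
- (ii) $\psi^{\mathsf T}\Delta=0$ if the number $r$ of active coordinates before the move is at least $\rho$.

Then $E|\psi^{\mathsf T}Z|^2\le2\min\{n,\rho\}$.

*Proof.* The potential

$$H(u)=|\psi^{\mathsf T}u|^2+2\min\{\rho,\ n-|u|^2\}$$

is a supermartingale. Indeed, if $r\ge\rho$, the first term does not change and the second is concave in $u$, so Jensen's inequality applies. If $r<\rho$, then $n-|u|^2\le r<\rho$, and

$$EH(u+\Delta)\le E\big[|\psi^{\mathsf T}(u+\Delta)|^2+2(n-|u+\Delta|^2)\big]=H(u)+E|\psi^{\mathsf T}\Delta|^2-2E|\Delta|^2\le H(u).$$

Hence $E|\psi^{\mathsf T}Z|^2=EH(Z)\le H(0)=2\min\{n,\rho\}$. $\square$

### B.2 Frequency splitting

**Lemma 3** (Truncated budget). For $g\in L^2([0,1]^p)$ and $\eta>0$,

$$\sum_{k\in\mathbb Z^p}\min\{1,\eta\pi^2|k|^2\}\,|\theta_k(g)|^2\le2\min\{1,p\eta\}^s\,N_{p,s}(g)^2.$$

*Proof.* Split an extension of $g$ as $G=G_0+G_1$, where $\widehat G_1=\widehat G\,\mathbf 1\{\eta|\omega|^2\le1\}$. The function $G_1$ is smooth, so the even extension of its restriction to the cube is Lipschitz on $\mathbb T^p$. Parseval's and Plancherel's identities give

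$$\sum_k|\theta_k(G_0)|^2=\int_{[0,1]^p}|G_0|^2\le\int_{\eta|\omega|^2>1}|\widehat G|^2,$$

$$\sum_k\pi^2|k|^2|\theta_k(G_1)|^2=\int_{[0,1]^p}|\nabla G_1|^2\le\int_{\eta|\omega|^2\le1}|\omega|^2|\widehat G|^2.$$

Since $|\theta_k(g)|^2\le2|\theta_k(G_0)|^2+2|\theta_k(G_1)|^2$, the sum in the lemma is at most $2\int\min\{1,\eta|\omega|^2\}|\widehat G|^2$. Finally,

$$\min\{1,\eta|\omega|^2\}\le\min\{1,\eta|\omega|^2\}^s\le\min\{1,p\eta\}^s\,(1+|\omega|^2/p)^s.$$

Take the infimum over $G$. $\square$

### B.3 From frequencies to the loss

**Lemma 4** (Translation-invariant designs). Let $A\ge16$. Suppose that, under a design $\sigma$, the law of $Z$ given $W$ is unchanged when the same $y\in\mathbb T^d$ is added to every $W_i$. Suppose also that

$$E|\psi_k^{\mathsf T}Z|^2\le2\min\{n,AB|k|^2\},\qquad k\in\mathcal K.$$

Then $\mathcal L(\sigma,m)\le\frac{13}4A\,a_s$ for all $0<s\le1$ and all $m\in\mathcal H_{d,s}$.

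*Proof.* Because $W$ is uniform, $(W+y,Z)$ has the same law as $(W,Z)$ for every $y$. Average over $y$ and apply Parseval's identity in that variable:

$$\mathcal L(\sigma,m)=\frac4nE\int_{\mathbb T^d}\Big(\sum_iZ_i\,\tilde m(W_i+y)\Big)^2dy=\frac4n\sum_{k\in\mathbb Z^d}|\theta_k(m)|^2\,E|\psi_k^{\mathsf T}Z|^2.$$

The component $g_S$ contributes nothing to $\theta_k(m)$ if $k_j\ne0$ for some $j\notin S$. By centering, it also contributes nothing if $k_j=0$ for some $j\in S$. So $\theta_k(m)=\theta_{k_S}(g_S)$ when $k\in\mathcal K$ has support $S$, and $\theta_k(m)=0$ when $k\notin\mathcal K$.

Put $\eta=AB/(\pi^2n)$. Lemma 3 and the pooled budget give

$$\mathcal L(\sigma,m)\le8\sum_S\sum_{k\in\mathbb Z^{S}}\min\{1,\eta\pi^2|k|^2\}\,|\theta_k(g_S)|^2\le16\min\{1,2\eta\}^s\le\frac{32A}{\pi^2}\,a_s.$$

The last step uses $2A/\pi^2\ge1$. Since $32/\pi^2<13/4$, the lemma follows. $\square$

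## C Independent-prior converse

**Lemma 5** (Properties of the prior). Every $m_\xi$ lies in $\mathcal H_{d,s}$. The vector $v=\Phi(X_1)$ satisfies $Evv^{\mathsf T}=I_M$ and $Ee^{-2|v|^2/M}<0.15$.

*Proof.*

1. *Isotropy.* The coordinates of $\Phi$ are distinct members of the orthonormal tensor cosine basis of $L^2([0,1]^d)$. Each integrates to zero in both of its variables.

2. *The budget.* The main effects of $m_\xi$ vanish. Each pair effect has the form
$$g(x,y)=\sum_{a,b=1}^L2\beta_{ab}\cos(\pi ax)\cos(\pi by),\qquad|\beta|^2=\frac1{BC_0^2L^{2s}}.$$
On each of the nine unit squares of $[-1,2]^2$, this polynomial has $L^2$ norm $|\beta|$, and each partial derivative has $L^2$ norm at most $\pi L|\beta|$.

   Let $\chi$ equal $1$ on $[0,1]$, vanish outside $[-1,2]$, and interpolate linearly in between. The Lipschitz extension $G=\chi(x)\chi(y)g(x,y)$ satisfies $\|G\|\le3|\beta|$ and $\|\partial_jG\|\le3(1+\pi)L|\beta|$. Since $(1+t)^s\le L^{2s}(1+t/L^2)$ for $t\ge0$,
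$$N_{2,s}(g)^2\le L^{2s}\Big(\|G\|^2+\frac{\|\nabla G\|^2}{2L^2}\Big)\le\frac{9+9(1+\pi)^2}{BC_0^2}<\frac1B.$$
Summing over the $B$ pairs gives $m_\xi\in\mathcal H_{d,s}$.

3. *The feature norm.* The variables $\zeta_j=L^{-1}\sum_{a=1}^L\cos(2\pi aX_{1j})$ are independent and centered, with variance $1/(2L)$. Moreover,
$$Y:=\frac{|v|^2}M=\frac1B\sum_{j<\ell}(1+\zeta_j)(1+\zeta_\ell)=1+\frac2d\sum_j\zeta_j+\frac1B\sum_{j<\ell}\zeta_j\zeta_\ell.$$
Thus $EY=1$. Since $(dL)^2\ge2M\ge128^2$,
$$\operatorname{Var}Y=\frac2{dL}+\frac1{4M}<\frac1{60}.$$
Taylor's formula at $1$ gives $e^{-2y}=e^{-2}(3-2y)+(y-1)^2h(y)$, where $h$ is decreasing because the second derivative of $e^{-2y}$ is decreasing. As $h(0)=1-3e^{-2}<3/5$, we obtain $Ee^{-2Y}\le e^{-2}+1/100<0.15$. $\square$

The next lemma uses Gaussian concentration [Boucheron et al., 2013, Theorem 5.5]: *if $\gamma$ is a standard Gaussian vector and $f$ is $K$-Lipschitz, then $Ee^{t(f(\gamma)-Ef(\gamma))}\le e^{t^2K^2/2}$ for every real $t$.* Combining it with $|x|^n\le(n/(et))^n(e^{tx}+e^{-tx})$ at $t=\sqrt n/K$ gives

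$$E|f(\gamma)-Ef(\gamma)|^n\le2e^{-n/2}(K\sqrt n)^n\le(K\sqrt n)^n,\qquad n\ge2.\tag{3}$$

**Lemma 6** (Signing bound). Let $n\ge2$, and let $v_1,\dots,v_n$ be independent copies of $v\in\mathbb R^M$ with $Evv^{\mathsf T}=I_M$. Put $\mu=Ee^{-2|v|^2/M}$. Then

$$E\min_{z\in\{-1,1\}^n}\Big|\sum_iz_iv_i\Big|^2\ge\frac{nM}2\log\frac1{2\mu+4\sqrt{n/M}}.$$

*Proof.* Write $S_z=\sum_iz_iv_i$. Let $\gamma$ be an independent standard Gaussian vector in $\mathbb R^M$, and define

$$f(x)=E\cos\big(2\,x\cdot v/\sqrt M\big),\qquad x\in\mathbb R^M.$$

The Gaussian characteristic function and the independence of the $v_i$ give

$$E\sum_ze^{-2|S_z|^2/M}=E\sum_ze^{2\mathrm i\,\gamma\cdot S_z/\sqrt M}=E\prod_{i=1}^n2\cos\big(2\,\gamma\cdot v_i/\sqrt M\big)=2^nE\big[f(\gamma)^n\big].$$

The same formula for the characteristic function gives $Ef(\gamma)=\mu$. By isotropy,

$$|f(x)-f(x')|\le\frac2{\sqrt M}\,E|(x-x')\cdot v|\le\frac2{\sqrt M}\,|x-x'|.$$

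Hence (3) and Minkowski's inequality yield $(E|f(\gamma)|^n)^{1/n}\le\mu+2\sqrt{n/M}$. By Jensen's inequality,

$$\exp\Big(-\frac2M\,E\min_z|S_z|^2\Big)\le E\sum_ze^{-2|S_z|^2/M}\le\big(2\mu+4\sqrt{n/M}\big)^n.$$

Take logarithms. $\square$

## D Proofs of the main results

*Proof of Theorem 2.* Class membership is in Lemma 5. Apply Lemma 6 to $v_i=\Phi(X_i)$. Since $M\ge4096n$,

$$2\mu+4\sqrt{n/M}<0.3+\tfrac1{16}<e^{-1},$$

so the expected minimum is at least $nM/2$. For any design, averaging first over $\xi$ gives

$$E_\xi\,\mathcal L(\sigma,m_\xi)=\frac4{nC_0^2L^{2s}M}\,E\Big|\sum_iZ_i\Phi(X_i)\Big|^2\ge\frac2{C_0^2L^{2s}}.$$

Finally, $L^2\le16384\max\{1,n/B\}$, so the right side is at least $c_sa_s$. $\square$

*Proof of Theorem 1.* Section 5 establishes fairness, measurability, termination, and the form of the designs for $n\le B$. Neither design involves $s$.

1. *Lower bound.* A supremum over $\mathcal H_{d,s}$ is at least the prior average in Theorem 2.

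2. *Upper bound for $\sigma^\circ$.* Condition on $W$ and fix $k\in\mathcal K$. The entries of $\psi_k$ have modulus one, and $\Pi$ annihilates the inactive coordinates. So (2) gives
$$E|\psi_k^{\mathsf T}\Delta|^2=\kappa|\Pi\psi_k|^2\le\kappa r\le2\kappa\operatorname{tr}\Pi=2E|\Delta|^2.$$
This is condition (i) of Lemma 2, and condition (ii) holds by construction with $\rho=16B|k|^2$.

   A common translation by $y$ multiplies $\psi_k$ by $e^{\mathrm i\pi k\cdot y}$. It therefore changes no constraint subspace, and leaves the law of $Z$ unchanged. Lemma 4 with $A=16$ gives the bound $52a_s$.

3. *Upper bound for $\sigma^\star$.* The two designs have the same law when $n\le B$, so let $B<n$, and condition also on the shift. During a phase $r_0/2<r\le r_0$, so the number of constrained rows lies between $\lfloor r/4\rfloor$ and $r/2$. Thus (2) holds, and condition (i) follows as above. A terminal move changes one coordinate, so it also satisfies (i).

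   Any frequency $k'$ listed no later than $k$ has $|k'|^2\le2|k|^2$. By (1), the two rows of $k$ are among the first $16B|k|^2$ rows. The shift only multiplies $\psi_k$ by a scalar, so (ii) holds with $\rho=64B|k|^2$. Averaging over the uniform shift gives translation invariance. Lemma 4 with $A=64$ gives the bound $208a_s$.

4. *Dimension frontier.* By steps 1 and 2, $R_s(n,d_n)\to0$ exactly when $B/n\to0$. Since $d^2/4\le B\le d^2/2$, this is equivalent to $d_n=o(\sqrt n)$. $\square$

*Proof of Theorem 3.*

1. The identity is Lemma 1, and Cauchy–Schwarz gives $\mathcal L(\sigma,m)\le4n\|m\|^2<\infty$. The Gaussian completion of $m$ has $m_P=m$ and $V^*=\operatorname{Var}\tau(U)+4=4.01$. The law with uniform $U$ and $O(0)=O(1)=0$ lies in $\mathcal Q_{d,s}\setminus\mathcal G_{d,s}$.

2. The map $P\mapsto m_P$ sends each of the two classes onto $\mathcal H_{d,s}$, modulo null sets. Take suprema and then infima in part 1.

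3. Members of $\mathcal H_{d,s}$ satisfy $\|m\|\le1$, so $\mathcal Q_{d,s}\subseteq\mathcal A_{d,s}$, with density one and intercept zero. Apply part 2 and Theorem 1.

4. Sufficiency follows from Theorem 1 and $a_s\le(B/n)^s$. For necessity, $c_sa_s\le4.01\varepsilon<c_s$ forces $a_s<1$. Hence $(B/n)^s=a_s\le4.01\varepsilon/c_s$, which is the stated bound. $\square$

## References

[S] The source paper: manuscript on the finite-sample minimax excess variance of Horvitz–Thompson estimation over pooled main-and-pair Sobolev classes. Its main results are Theorems 1–3, beginning with "Log-free capacity and dimension frontier." The copy used here shows no title or authors.

N. Bansal (2019). On a generalization of iterated and randomized rounding. *STOC*. arXiv:1811.01597.

J. Beck and T. Fiala (1981). "Integer-making" theorems. *Discrete Applied Mathematics* 3, 1–8.

J. Bergh and J. Löfström (1976). *Interpolation Spaces: An Introduction*. Springer.

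C. Borgs, J. Chayes, and B. Pittel (2001). Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures & Algorithms* 19, 247–288.

S. Boucheron, G. Lugosi, and P. Massart (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

M. Cytrynbaum (2026). The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057.

J.-C. Deville and Y. Tillé (2004). Efficient balanced sampling: the cube method. *Biometrika* 91, 893–912.

C. Franks and M. Saks (2020). On the discrepancy of random matrices with many columns. *Random Structures & Algorithms*. arXiv:1807.04318.

Z. Gu (2026). Gaussian lower bounds for distinct subset sums in higher dimensions. arXiv:2610.26970.

C. Harshaw, F. Sävje, D. Spielman, and P. Zhang (2024). Balancing covariates in randomized experiments with the Gram–Schmidt Walk design. *Journal of the American Statistical Association* 119, 2934–2946.

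F. J. Hickernell (2002). Obtaining $O(N^{-2+\epsilon})$ convergence for lattice quadrature rules. In *Monte Carlo and Quasi-Monte Carlo Methods 2000*. Springer.

R. Hoberg and T. Rothvoss (2019). A Fourier-analytic approach for the discrepancy of random set systems. *SODA*. arXiv:1806.04484.

N. Kallus (2018). Optimal a priori balance in the design of controlled experiments. *Journal of the Royal Statistical Society B* 80, 85–112.

S. Lovett and R. Meka (2015). Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing* 44, 1573–1582.

P. Turner, R. Meka, and P. Rigollet (2020). Balancing Gaussian vectors in high dimension. *COLT*.
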